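# Non-Monotonic Queries under Source-to-Target Tgds: Classifying Schema Mappings and Quantifier Prefixes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For schema mappings defined by source-to-target tgds (st-tgds), Hernich's GCWA\*-semantics answers a query by its certain answers on all unions of minimal solutions. This was known to be undecidable in general. It was not known which mappings are responsible, or whether another semantics with the same design goals would do better.

We show that every mapping defined by st-tgds belongs to one of four effectively recognizable classes. In the first, all first-order queries have polynomial data complexity. In the second, the data complexity is in co-NP, and co-NP-hard for some query. In the third, it is in co-NEXPTIME, and some query requires exponential time. In the fourth, query answering is undecidable when the query is part of the input. We also classify quantifier prefixes. Prenex queries with at most one existential quantifier have data complexity in co-NP under all st-tgds, whereas a fixed query with prefix ∃∃ is undecidable under a fixed mapping. The lower bounds hold for every semantics that is invariant under logical equivalence, gives monotonic queries their usual answers, is closed under unions, and admits only justified atoms.

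## 1. Introduction

In relational data exchange, a *schema mapping* $M=(\sigma,\tau,\Sigma)$ prescribes how a database over the source schema $\sigma$ is to be turned into a database over the target schema $\tau$ [3]. The basic constraints in $\Sigma$ are *st-tgds* $\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$. A source instance usually has many *solutions*, and a query over $\tau$ is answered by the tuples that it returns on every solution from some designated set. For monotonic queries one takes all solutions; this is the open world (OWA) semantics. For queries with negation that set is too large, and several closed world semantics have been proposed [10, 11].

Hernich [9] required two further properties. Logically equivalent mappings should give equal answers. Moreover, an existential quantifier should be read *inclusively*, so that it may have several witnesses. His *GCWA\*-semantics* achieves both by using the unions of minimal solutions.

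**Example 1.1.** Let $M$ be defined by $\mathit{Emp}(x)\to\exists z\,\mathit{Phone}(x,z)$. A minimal solution gives each employee one phone. A union of minimal solutions gives each employee one or more phones, and gives none to anybody else. It is therefore certain that a given non-employee has no phone, but it is not certain that a given employee has exactly one.

The algorithmic problem is posed in [9, Section 6] as follows. Given a mapping $M$ and a query language, can one materialize a solution from which a single algorithm answers all queries of the language? Can this take polynomial time for each fixed query?

Hernich showed that universal queries are in co-NP under st-tgds, and in PTIME under *packed* st-tgds. He also gave one mapping with a co-NP-complete existential query, and one with an undecidable $\exists^*\forall$ query. He pointed out that such examples leave the behavior of other mappings and queries open, and suggested that hardness may be inherent in inferring negative information. Later proposals give up one of his requirements. Onet's semantics [14] is not invariant under logical equivalence, and the supported solutions of Calautti et al. [2] are not closed under unions.

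This article solves the problem for first-order (FO) queries and *every* mapping defined by st-tgds. As in [9], queries may mention constants. The main result (Theorem 4.3) is summarized below.

| Mapping $M$ | Data complexity | Query part of the input |
|---|---|---|
| detached, not linked | in PTIME | PSPACE-complete |
| detached, linked | in co-NP; co-NP-hard for some query | PSPACE-complete |
| narrow, not detached | in co-NEXPTIME; some query needs exponential time | co-NEXPTIME-complete |
| not narrow | not classified (Remark 4.11) | undecidable |

A mapping is *narrow* if it can be written with at most one existential variable per tgd. It is *detached* if, in addition, no head with an existential variable needs to contain a universal variable. It is *linked*, roughly, if it can transfer a relationship between two source values while also requiring a null. All three properties are decidable.

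Our second result (Theorem 5.1) restricts the quantifier prefix instead of the mapping. Decidability turns out to depend only on the number of existential quantifiers. The co-NP bound for universal queries extends to the prefix class $\forall^*\exists\forall^*$, for all st-tgds. On the other hand, a fixed query $\exists x\exists y\,\varphi$ with quantifier-free $\varphi$ is undecidable under a fixed set of packed st-tgds. Thus the universal quantifier in Hernich's undecidability result is not needed. For packed st-tgds, the worst-case data complexity of prefixes with zero, one, and at least two existential quantifiers is polynomial, co-NP-complete, and undecidable, respectively.

The upper bounds concern the GCWA\*-semantics. The lower bounds hold for all semantics that meet four conditions, stated in Section 3, which express the goals of [9]. So no such semantics makes existential queries decidable. Furthermore, whenever one of them makes FO queries decidable for a mapping, the GCWA\*-semantics does so too.

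The closest earlier result is a trichotomy of Libkin and Sirangelo [11] for mappings whose positions are annotated as open or closed. With zero, one, or more open positions per atom, FO query answering is in the worst case co-NP-complete, co-NEXPTIME-complete, or undecidable. Our treatment of the last two rows of the table is in the same spirit. However, their lower bounds come from suitably chosen mappings, while ours must be extracted from an arbitrary mapping in the class. Classifications of individual specifications have been obtained for ontologies with closed predicates by Lutz, Seylan, and Wolter [13]. The prefix classification draws on the classical decision problem [1]. It adapts the cyclic reuse of witnesses familiar from the Ackermann class, and it uses a theorem of Goldfarb [7].

Section 2 fixes notation, and Section 3 introduces the conditions on semantics. Sections 4 and 5 classify mappings and prefixes, respectively. Section 5 also shows that the positive result for prefixes fails in the presence of target constraints.

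## 2. Preliminaries

We follow the terminology of [9].

### 2.1. Databases and Queries

An *instance* $I$ is a finite set of atoms whose values are constants or nulls. It is *ground* if it has no nulls. Its values form the set $\mathrm{dom}(I)$, and its constants form the set $\mathrm{const}(I)$. An atom is *over* a set $X$ if all its values lie in $X$. Homomorphisms fix all constants, and a *valuation* replaces each null by a constant. A *new* constant is one that differs from all constants under consideration.

Two atoms are connected if they share a null. The connected components of an instance are its *blocks*; in particular, each ground atom is a block.

A *query* $q$ is an FO formula, possibly with equality and constants. Its constants form the set $\mathrm{dom}(q)$. On an instance $T$, variables range over $\mathrm{dom}(T)\cup\mathrm{dom}(q)$.

### 2.2. Data Exchange

In an st-tgd $\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$, the *body* $\varphi$ and the *head* $\psi$ are conjunctions of atoms over $\sigma$ and $\tau$, respectively. The variables $\bar x,\bar y$ occur in the body and are universally quantified. The tgd is *full* if $\bar z$ is empty, and *LAV* if its body is a single atom. It is *packed* if any two head atoms share a variable from $\bar z$. Tgds may contain constants, and $C_M$ denotes the set of constants in $M$. Until Section 5.3, all mappings are defined by finitely many st-tgds.

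Source instances are ground. A *trigger* in a source instance $S$ consists of a tgd and values $\bar a,\bar b$ with $S\models\varphi(\bar a,\bar b)$. An *instantiation* of this trigger is a set of atoms $\psi(\bar a,\bar u)$, for any $\bar u$. A *solution* is a target instance that contains an instantiation of every trigger.

The *canonical solution* instantiates each trigger with its own nulls. We denote its core by $K=\mathrm{Core}(M,S)$, and use the following facts [3, 4].

- An instance is a solution if and only if $K$ has a homomorphism to it. Every endomorphism of $K$ is an automorphism. Logically equivalent mappings have isomorphic cores.
- $K$ is a subinstance of the canonical solution and contains all its ground atoms. We write $F(S)$ for the set of these atoms.
- For fixed $M$, the blocks of $K$ have bounded size, and $K$ is computable in polynomial time.

A *morphism* $f\colon S\to S'$ of source instances is a map from $\mathrm{dom}(S)\cup C_M$ to $\mathrm{dom}(S')\cup C_M$ that fixes $C_M$ pointwise and satisfies $f(S)\subseteq S'$. It may move other constants.

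**Lemma 2.1.** *Every morphism $f\colon S\to S'$ extends to a map $\hat f$ with $\hat f(\mathrm{Core}(M,S))\subseteq\mathrm{Core}(M,S')$. In particular, $f(F(S))\subseteq F(S')$.*

*Proof.* The morphism sends triggers to triggers, so it extends to a map between the canonical solutions. Compose this map with a homomorphism onto $\mathrm{Core}(M,S')$. ∎

### 2.3. The GCWA\*-Semantics

By a *minimal solution* we mean a ground solution that is minimal under inclusion. The minimal solutions are the minimal instances of the form $v(K)$, where $v$ is a valuation [9, Lemma 6.9]. The *GCWA\*-solutions* are the unions of nonempty finite sets of minimal solutions [9, Proposition 5.8]. They form the set $\mathcal G(M,S)$. We use three consequences.

- $\mathcal G(M,S)$ is closed under unions, and under injective renamings of constants that fix $\mathrm{const}(K)$.
- If $v$ sends the nulls injectively to constants outside $\mathrm{const}(K)$, then $v(K)$ is minimal. Indeed, if $v'(K)\subseteq v(K)$, then $v^{-1}v'$ is an endomorphism of $K$, and hence onto. We call such a valuation *fresh*.
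- For fixed $M$, minimality can be tested in polynomial time, given $K$. Delete each atom in turn, and look for a homomorphism from $K$ block by block.

## 3. Admissible Semantics

A *semantics* $\mathcal S$ assigns a set $\mathcal S(M,S)$ of ground solutions to each mapping $M$ and source instance $S$. A tuple is a *certain answer* to $q$ if it is an answer on every member of this set.

**Definition 3.1 (admissible semantics).** A semantics $\mathcal S$ is *admissible* if it has the following properties.

- **(A1)** If $M$ and $M'$ are logically equivalent, then $\mathcal S(M,S)=\mathcal S(M',S)$.
- **(A2)** Monotonic queries have the same certain answers as under the OWA-semantics.
- **(A3)** $\mathcal S(M,S)$ is closed under unions.
- **(A4)** Every atom of every $T\in\mathcal S(M,S)$ is *justified*: it belongs to an instantiation of a trigger, and this instantiation is contained in $T$.

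Condition (A3) expresses the inclusive reading of existential quantifiers, and (A4) is a weak closed world assumption.

**Proposition 3.2.** *The GCWA\*-semantics is admissible. Every admissible semantics satisfies $\mathcal G(M,S)\subseteq\mathcal S(M,S)$.*

*Proof.* For $\mathcal G$, conditions (A1) and (A3) are immediate, and (A2) is [9, Proposition 6.1]. A minimal solution is the union of one instantiation per trigger, which gives (A4).

Now let $\mathcal S$ be admissible, and let $T_0$ be a minimal solution. The query "there is an atom outside $T_0$" is monotonic and false in $T_0$. By (A2), some member of $\mathcal S(M,S)$ is contained in $T_0$. By minimality it equals $T_0$. The inclusion now follows from (A3). ∎

Another admissible semantics takes all unions of instances $v(K)$, minimal or not. This is the powerset semantics of [6], applied to the core.

The problem $\mathrm{Eval}_{\mathcal S}(M,q)$ asks, given $S$ and a tuple $\bar t$, whether $\bar t$ is a certain answer to $q$. In $\mathrm{Eval}_{\mathcal S}(M)$, the query is part of the input as well. We omit the subscript for the GCWA\*-semantics.

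All our algorithms use only $K$, and we describe them for Boolean queries. This is no restriction. A tuple with a value outside $\mathrm{const}(K)\cup\mathrm{dom}(q)$ is not certain, as a fresh valuation shows, and any other tuple can be substituted into $q$. A *counterexample* is a member of $\mathcal G(M,S)$ in which $q$ is false.

## 4. Classification of Schema Mappings

**Definition 4.1 (narrow, detached, linked).**

1. An st-tgd is *narrow* if it has at most one existential variable. A narrow st-tgd is *detached* if it is full or its head contains no universal variable. A mapping is *narrow* (*detached*) if it is logically equivalent to one defined by narrow (detached) st-tgds.
2. Let $A\in F(S)$ contain exactly $k\ge2$ distinct values $a_1,\dots,a_k$ outside $C_M$. Put $S^A=S^{(1)}\cup\dots\cup S^{(k)}$. Here $S^{(i)}$ is a copy of $S$ in which all values outside $C_M\cup\{a_i\}$ are renamed to new constants, used in no other copy. The atom $A$ is *linked in $S$* if $A\notin F(S^A)$.
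3. A source instance $S$ is *open* if $\mathrm{Core}(M,S)$ contains a null. The mapping $M$ is *linked* if some open source instance has a linked atom.

**Example 4.2.** The mapping defined by
$$E(x,y)\to E'(x,y),\qquad P(x)\to\exists z\,U(z)$$
is detached. It is linked, as $S=\{E(a,b),P(a)\}$ shows. If we add $E(x,y)\to U(x)$, it is no longer linked, because then no source instance with an $E$-atom is open. The mapping of Example 1.1 is narrow but not detached. The mapping $P(x)\to\exists z\exists z'\,(R(x,z)\wedge R'(z,z'))$ is not narrow.

We can now state the main result.

**Theorem 4.3.** *Let $M$ be defined by st-tgds, and let $\mathcal S$ be any admissible semantics. Exactly one of the following cases applies, and it is decidable which one.*

1. *$M$ is detached and not linked. Then an algorithm computes the GCWA\*-answers from $\mathrm{Core}(M,S)$ and $q$, in polynomial time for each fixed $q$.*
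2. *$M$ is detached and linked. Then $\mathrm{Eval}(M,q)$ is in co-NP for every $q$, and $\mathrm{Eval}_{\mathcal S}(M,q)$ is co-NP-hard for some existential query $q$.*
3. *$M$ is narrow and not detached. Then $\mathrm{Eval}(M)$ is in co-NEXPTIME, and $\mathrm{Eval}_{\mathcal S}(M)$ is co-NEXPTIME-hard. For some fixed $q$, the problem $\mathrm{Eval}_{\mathcal S}(M,q)$ cannot be solved in time $2^{o(n)}$ on source instances with $n$ atoms.*
4. *$M$ is not narrow. Then $\mathrm{Eval}_{\mathcal S}(M)$ is undecidable.*

*In cases 1 and 2, $\mathrm{Eval}(M)$ is in PSPACE, and $\mathrm{Eval}_{\mathcal S}(M)$ is PSPACE-hard.*

**Corollary 4.4.** *Let $M$ be defined by st-tgds. There is an admissible semantics under which one algorithm answers all FO queries for $M$ if and only if $M$ is narrow. Assuming $\mathrm{PTIME}\ne\mathrm{NP}$, this can be achieved with polynomial time for each fixed query if and only if $M$ is detached and not linked. In both positive cases, the GCWA\*-semantics and the core solution suffice.*

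The following subsections prove Theorem 4.3.

### 4.1. A Normal Form

**Lemma 4.5.** *From $M$ one can compute a logically equivalent mapping $M^c$ whose constants lie in $C_M$, and whose heads are single blocks when existential variables are read as nulls. It has the following properties.*

1. *If $M$ is narrow, all tgds of $M^c$ are narrow. Otherwise some $\mathrm{Core}(M,S)$ has an atom with two distinct nulls.*
2. *If $M$ is detached, all tgds of $M^c$ are detached. If $M$ is narrow but not detached, some $\mathrm{Core}(M,S)$ has an atom containing a null and a constant outside $C_M$.*

*Proof.* For each tgd $\theta$ of $M$, obtain $S_\theta$ from its body by freezing the variables into distinct new constants. Put $K_\theta=\mathrm{Core}(M,S_\theta)$. For each block of $K_\theta$, let $M^c$ contain the tgd that has the body of $\theta$ and this block as its head. Here frozen constants become variables again, and nulls become existential variables.

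A match of the body of $\theta$ in $S$ is a morphism $S_\theta\to S$. So $M$ implies $M^c$ by Lemma 2.1. Conversely, the new tgds provide an image of $K_\theta$ for each match, and $K_\theta$ contains an instantiation of the frozen trigger. Hence $M^c$ implies $M$.

Suppose that $M$ is equivalent to a mapping $M'$ with narrow tgds. Then $K_\theta$ is, up to isomorphism, a subinstance of the canonical solution under $M'$. So each of its blocks has at most one null. If the tgds of $M'$ are detached, choose the frozen constants outside $M'$; this does not affect $M^c$. Then no block with a null contains a frozen constant.

Conversely, if $M$ is not narrow, some head of $M^c$ has two existential variables. As the head is connected, one of its atoms has two. If $M$ is narrow but not detached, some head of $M^c$ has an existential variable, which occurs in all its atoms, and also a universal variable. In both cases $K_\theta$ contains the required atom. ∎

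By (A1), we may replace the tgds of $M$ by those of $M^c$. We do so for the rest of this section, keeping the set $C_M$.

Let $M$ be detached, and let $s$ be the largest number of atoms in a body. Then $F(S)$ consists of the atoms generated by the full tgds. Every other head has the form $B(z)$, where each atom contains $z$ and otherwise only constants from $C_M$. Call such a head *pending* in $S$ if it is triggered in $S$ and no value $e$ satisfies $B(e)\subseteq F(S)$. An instance is open if and only if some head is pending in it. By Lemma 2.1, two instances with morphisms in both directions have the same pending heads.

We can now decide which case of Theorem 4.3 applies. Lemma 4.5 decides whether $M$ is narrow and whether it is detached. Suppose that $M$ is detached and that $A$ is linked in an open instance $S$. Let $S'\subseteq S$ consist of a body match generating $A$ and a body match triggering a pending head. Since $F$ is monotonic, $S'$ is open and $A$ is linked in $S'$. So it suffices to inspect instances with at most $2s$ atoms.

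### 4.2. Upper Bounds

**Proposition 4.6.** *If $M$ is narrow, then $\mathrm{Eval}(M)$ is in co-NEXPTIME. If $M$ is detached, then $\mathrm{Eval}(M)$ is in PSPACE and each $\mathrm{Eval}(M,q)$ is in co-NP. If $M$ is detached and not linked, then the algorithm of Theorem 4.3(1) exists.*

*Proof.* Let $M$ be narrow, and put $D=\mathrm{const}(K)\cup\mathrm{dom}(q)$. Let $r\geq 1$ be at least the quantifier rank of $q$ and at least the number of nulls in $K$. Let $\Pi$ be the set of non-ground atoms of $K$, with the null of each atom replaced by a placeholder $*$.

*Step 1: Small counterexamples.* Let $T$ be a counterexample, and let $d\in\mathrm{dom}(T)\setminus D$. The atoms of $T$ containing $d$ are obtained from a subset of $\Pi$ by substituting $d$ for $*$. Call this subset the *profile* of $d$. For each profile that occurs more than $r$ times, retain $r$ values and delete the others together with their atoms. Let $T'$ be the result.

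No atom contains two values outside $D$. The duplicator therefore wins the $r$-round Ehrenfeucht–Fraïssé game on $T$ and $T'$ by fixing $D$ and preserving profiles. So $q$ is false in $T'$.

Let $T_0\subseteq T$ be a minimal solution. It has at most $r$ values outside $D$. Hence its deleted values can be renamed injectively to retained values that have the same profiles and do not occur in $T_0$. This gives a minimal solution that lies inside $T'$ and contains $T_0\cap T'$. It follows that $T'\in\mathcal G(M,S)$.

Thus, if there is a counterexample, there is one of the form
$$F(S)\cup\bigcup_{d\in D\cup V}\Pi_d[*:=d],\qquad \Pi_d\subseteq\Pi, \tag{4.1}$$
where $V$ is a fixed set of $r\cdot2^{|\Pi|}$ new constants.

*Step 2: Guessing a counterexample.* Guess an instance (4.1) as a union of instances $v(K)$, verify that they are minimal, and evaluate $q$. This takes exponential time.

If $M$ is detached, $|\Pi|$ is bounded in terms of $M$. So is the number of nulls, since a core has no two isomorphic blocks with nulls. The instance (4.1) then has size polynomial in $|K|+|q|$. This gives the PSPACE and co-NP bounds.

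*Step 3: Mappings that are detached and not linked.* If $K$ is ground, it is the only GCWA\*-solution. Otherwise $S$ is open, so no atom is linked in $S$. We first show that $K$ is highly symmetric.

The *color* of $a\in\mathrm{dom}(S)\setminus C_M$ is the set of conjunctive queries true of $a$ in $S$ that have one free variable, at most $s$ atoms, and constants from $C_M$. The number of colors is bounded in terms of $M$. Let $\pi$ be a color-preserving permutation of $\mathrm{dom}(S)\setminus C_M$.

Consider $A\in F(S)$ with distinct values $a_1,\dots,a_k$ outside $C_M$, where $k\ge1$. For $k=1$, put $S^A=S^{(1)}=S$. Since $A\in F(S^A)$, some $\beta\subseteq S^A$ with at most $s$ atoms generates $A$. Read $\beta\cap S^{(i)}$ as a conjunctive query in which $a_i$ is free and the other values outside $C_M$ are existentially quantified. In $S$, this query holds of $a_i$, and hence of $\pi(a_i)$.

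The $k$ resulting matches concern disjoint sets of values. They combine into a morphism $\beta\to S$ that sends each $a_i$ to $\pi(a_i)$. Hence $\pi(A)\in F(S)$. The non-ground atoms of $K$ have no constants outside $C_M$, so $\pi(K)=K$.

Call two elements of $\mathrm{const}(K)\setminus(C_M\cup\mathrm{dom}(q))$ equivalent if their transposition preserves $K$. Put every other element of $D\cup V$ in a class of its own. The classes can be computed from $K$, and for fixed $q$ their number is bounded.

Permutations within classes preserve $\mathcal G(M,S)$ and the truth of $q$. In (4.1), it therefore matters only how many elements of each class receive each subset of $\Pi$. This leaves polynomially many candidates. Since $K$ has boundedly many nulls, we can list all minimal solutions inside a candidate in polynomial time. We check that there is at least one and that they cover the candidate, and we evaluate $q$. ∎

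PSPACE-hardness holds for every $M$ and every admissible semantics. A quantified Boolean formula can be written as a query whose quantifiers are relativized to two constants, and $\mathcal S(M,S)$ is never empty.

### 4.3. Linked Mappings

**Proposition 4.7.** *If $M$ is detached and linked, there is a Boolean existential query $q$ such that $\mathrm{Eval}_{\mathcal S}(M,q)$ is co-NP-hard for every admissible $\mathcal S$.*

*Proof.* Fix an open instance $S_0$ and an atom $A=R(\bar a)$ that is linked in it.

*Idea of the construction.* We encode a bipartite graph in the $R$-atoms, and use a pending head to color its vertices. The difficulty is that the tgds may create further $R$-atoms, for example between vertices at distance three or on auxiliary values. We control these atoms by building the encoding from a minimal reason for an $R$-atom that connects two of its values by as long a path as possible.

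*Step 1: Minimal probes.* A *probe* is a pair $(\beta,\bar b)$ with the following properties:

- $\beta$ is a source instance that has a morphism to $S_0$ and shares no value outside $C_M$ with it;
- $\bar b$ is a tuple over $\mathrm{dom}(\beta)\cup C_M$, and $R(\bar b)\in F(\beta\cup S_0)$.

A morphism of probes must send the first tuple to the second. Every probe contains a probe with at most $s$ atoms, obtained by keeping only the atoms used to generate $R(\bar b)$. Call a probe *minimal* if it has at most $s$ atoms and every morphism from a probe into it has a right inverse, which is again a morphism of probes.

Every probe receives a morphism from a minimal one. To see this, consider the probes with at most $s$ atoms that map to it. There are finitely many up to isomorphism. Choose one, $(\beta,\bar b)$, that is minimal in the morphism preorder and has the fewest values in its equivalence class. The image of an endomorphism is an equivalent probe, so each endomorphism is an automorphism. Now let $f\colon(\gamma,\bar c)\to(\beta,\bar b)$ be a morphism of probes. Applying the choice of $\beta$ to a subprobe of $\gamma$ with at most $s$ atoms gives a morphism $g$ in the opposite direction. Then $g(fg)^{-1}$ is a right inverse of $f$.

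Let $\Gamma(\beta)$ be the graph on $\mathrm{dom}(\beta)\setminus C_M$ in which distinct values are adjacent if they share an atom. A *bridge* of $(\beta,\bar b)$ is an induced path $p_0,\dots,p_m$ in $\Gamma(\beta)$, with $m\ge1$, whose endpoints occur in $\bar b$ and whose other vertices do not.

**Claim 1.** *Some minimal probe has a bridge.*

*Proof.* A disjoint copy of $(S_0,\bar a)$ is a probe. So there are a minimal probe $(\beta,\bar b)$ and a morphism $f\colon\beta\to S_0$ with $f(\bar b)=\bar a$.

Suppose it has no bridge. Then each component of $\Gamma(\beta)$ contains at most one value of $\bar b$. If a component contains such a value $b$ with $f(b)=a_i$, map it via $f$ into the $i$-th copy in $S_0^A$. Map all other components, and $S_0$ itself, into the first copy. This is a morphism $\beta\cup S_0\to S_0^A$ that sends $\bar b$ to $\bar a$. Hence $A\in F(S_0^A)$, a contradiction. ⌟

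Among all minimal probes and their bridges, fix $(\beta,\bar b)$ and $p_0,\dots,p_m$ with $m$ maximum. Let $\bar b[x,y]$ arise from $\bar b$ by replacing $p_0$ with $x$ and $p_m$ with $y$. Write $H(x,y)$ for the atom $R(\bar b[x,y])$.

*Step 2: Encoding graphs.* Let $G=(V_1,V_2,E)$ be a bipartite graph on new constants, without isolated vertices. For each edge $e=(a,b)$, obtain $\beta_e$ from $\beta$ by renaming $p_0$ to $a$, renaming $p_m$ to $b$, and renaming $p_1,\dots,p_{m-1}$ to new constants private to $e$. Put
$$\beta_G=\bigcup_{e\in E}\beta_e,\qquad S_G=\beta_G\cup S_0.$$
Call the values that replace $p_0,\dots,p_m$ *moving*. On these values, $\Gamma(\beta_G)$ induces the graph $G$ with every edge subdivided into a path of length $m$. Distances below refer to this graph.

Fix an edge $e^\circ=(a^\circ,b^\circ)$. Let $x\mapsto x^\circ$ be the retraction of $\beta_G$ onto $\beta_{e^\circ}$ that sends each copy of $p_j$ to its copy for $e^\circ$.

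**Claim 2.**

1. *For $a\in V_1$ and $b\in V_2$, we have $H(a,b)\in F(S_G)$ if and only if $(a,b)\in E$.*
2. *If $x,y$ are moving values at distance greater than $m$, and $H(x,y)\in F(S_G)$, then $H(x,y^\circ)$ and $H(x^\circ,y)$ belong to $F(S_G)$.*

*Proof. Ad 1:* An edge yields the atom by Lemma 2.1. Conversely, if the atom is present, then $(\beta_G,\bar b[a,b])$ is a probe. Its projection onto $(\beta,\bar b)$ has a right inverse. That inverse sends the bridge to a path of moving values of length $m$ from $a$ to $b$. So $(a,b)\in E$.

*Ad 2:* Take a morphism $h$ from a minimal probe $(\gamma,\bar c)$ to $(\beta_G,\bar b[x,y])$. Let $\Gamma'$ be the subgraph of $\Gamma(\gamma)$ induced by the values with a moving image. Every value of $\bar c$ in $\Gamma'$ is sent to $x$ or to $y$.

No component of $\Gamma'$ contains values of $\bar c$ of both kinds. Otherwise a shortest path between the two kinds would be a bridge. It would have length at most $m$, and its image would connect $x$ and $y$.

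Now follow $h$ by the retraction on those components that contain a value of $\bar c$ sent to $y$. The result is still a morphism, since each atom meets at most one component and the retraction fixes all non-moving values. It sends $\bar c$ to $\bar b[x,y^\circ]$, so $H(x,y^\circ)\in F(S_G)$. The other assertion is symmetric. ⌟

*Step 3: The reduction.* Deciding whether a 3-uniform hypergraph has a 2-coloring without a monochromatic hyperedge is NP-complete [12]. Consider such a hypergraph with vertex set $X$ and nonempty set $Y$ of hyperedges. Let $G$ be its incidence graph, with $X\subseteq V_1$ and $Y\subseteq V_2$, extended by:

- vertices $b_1',b_2'\in V_2$, each adjacent exactly to $X$;
- vertices $a_1',a_2'\in V_1$, each adjacent exactly to $Y$;
- an isolated edge $(a^\circ,b^\circ)$.

Let $N$ consist of these six vertices, the non-moving values of $S_G$, and $C_M$. We choose $N$ independently of the hypergraph. Define
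$$\begin{aligned}
\lambda(x)&:=x\notin N\wedge H(x,b_1')\wedge H(x,b_2')\wedge\neg H(x,b^\circ),\\
\rho(y)&:=y\notin N\wedge H(a_1',y)\wedge H(a_2',y)\wedge\neg H(a^\circ,y).
\end{aligned}$$

Let $T\in\mathcal S(M,S_G)$. By (A4), the instances $T$ and $F(S_G)$ agree on all atoms with two distinct values outside $C_M$. By Claim 2(1), every element of $X$ satisfies $\lambda$. Conversely, a value satisfying $\lambda$ is moving. By Claim 2(2), it has distance at most $m$ from both $b_1'$ and $b_2'$, so it lies in $X$. Thus $\lambda$ defines $X$ in $T$. Likewise $\rho$ defines $Y$, and $H$ defines the incidence relation between them.

Let $B$ be an inclusion-maximal pending head of $S_0$. Let $q$ state that there are $y$ and pairwise distinct $x_1,x_2,x_3$ with
$$\rho(y)\wedge\bigwedge_{i=1}^3\bigl(\lambda(x_i)\wedge H(x_i,y)\bigr)\wedge\bigl(B(x_1)\leftrightarrow B(x_2)\bigr)\wedge\bigl(B(x_2)\leftrightarrow B(x_3)\bigr).$$
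If $q$ fails in some $T\in\mathcal S(M,S_G)$, then $B$ defines a proper coloring.

For the converse, note that $S_G$ and $S_0$ have morphisms in both directions, and hence the same pending heads. Let $T^-$ consist of $F(S_G)$ and one instantiation of each maximal pending head other than $B$, on distinct new constants. Since $B$ is pending and maximal, no value $e$ satisfies $B(e)\subseteq T^-$.

For $x\in X$, the instance $T^-\cup B(x)$ is a solution. Its only witness for $B$ is $x$, because no atom of $B(e)$ contains $x$ when $e\ne x$. So there is a minimal solution $T_x$ with $B(x)\subseteq T_x\subseteq T^-\cup B(x)$.

Let $U$ be a color class of a proper coloring. In the GCWA\*-solution $\bigcup_{x\in U}T_x$, the elements of $X$ that satisfy $B$ are exactly those of $U$. Hence $q$ fails there. By Proposition 3.2, this solution belongs to $\mathcal S(M,S_G)$. ∎

### 4.4. Narrow Mappings That Are Not Detached

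Here new values can represent arbitrary sets of source values. A *set system* with a finite set $\Lambda$ of labels consists of a finite set $P$ of points and a family $\mathcal F_\ell\subseteq2^P$ for each $\ell\in\Lambda$. Sentences about set systems quantify over points and over members of the families, and use membership and equality of points. We need the following standard encoding of computations.

**Lemma 4.8.** *For every nondeterministic one-tape Turing machine there is a label set with the following properties.*

1. *From a nonempty word $w$ one can compute in polynomial time a sentence $\chi_w$. It has a model with $p$ points if and only if $p=2m$, where $m\ge|w|$ and the machine accepts $w$ in fewer than $2^m$ steps.*
2. *There is a sentence $\chi$ that has a model with $p$ points if and only if $p=2m$, where $m\ge1$ and the machine accepts $1^m$ in fewer than $2^m$ steps.*

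*Proof.* One family is required to be the chain of initial segments of a linear order on the points. A second family is an order-preserving matching between a lower and an upper half. A set of points then represents two $m$-bit numbers, a time and a tape position. Equality, order, and successor of these numbers are definable.

There is one family for each possible content of a cell. A content is a symbol, possibly together with a state and a chosen transition. The sentence says that these families are disjoint, that their union contains the empty set, and that their union is closed under adding a point. They thus partition $2^P$ and describe a $2^m\times2^m$ table. The sentence imposes the usual local conditions for an accepting computation.

In $\chi_w$, the input cells are addressed by iterating the successor relation. In $\chi$, a further family contains, for each $j\le m$, the set consisting of the $j$-th lower point and the binary code of $j-1$ in the upper half. This family is axiomatized using the successor relations, and it identifies the first $m$ cells. ∎

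**Proposition 4.9.** *If $M$ is narrow and not detached, then the lower bounds of Theorem 4.3(3) hold.*

*Proof.* By Lemma 4.5, some $K_0=\mathrm{Core}(M,S_0)$ has an atom $A(c,\bot)$ containing a constant $c\notin C_M$ and a null $\bot$. Write $A(x,y)$ for the result of replacing these two values by $x$ and $y$. Let $b$ bound the number of constants in a block of any core of $M$.

*Step 1: Duplicating $c$.* Let $X$ be the disjoint union of four sets $Z,\Theta,\Lambda,I$ of new constants. Here $|Z|=b$, $|\Theta|=b+1$, $\Lambda$ is a label set, and $|I|=n$. Only $I$ will vary. Put
$$S_n=\bigcup_{x\in X}S_0[c:=x],\qquad K_n=\mathrm{Core}(M,S_n)\qquad(n\ge1).$$

For $x\in X$, consider the morphism $f\colon S_0\to S_n$ that sends $c$ to $x$, and the morphism $g\colon S_n\to S_0$ that sends all of $X$ to $c$. Then $\hat g\hat f$ is an endomorphism of $K_0$, hence an automorphism. Since $\hat g$ sends constants to constants, $\hat f(\bot)$ is a null. So $K_n$ contains an atom $A(x,\bot_x)$ for some null $\bot_x$.

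Every permutation of $X$ preserves $S_n$, and therefore preserves $K_n$ up to a renaming of nulls. For $x\in X\setminus Z$, we can thus choose $\bot_x$ so that its block $B_x$ contains no element of $X\setminus Z$ other than $x$.

Let $T_0=v(K_n)$, where $v$ is a fresh valuation with new values. For $Y\subseteq X\setminus Z$ and a new constant $d$, put
$$U(Y,d)=\bigcup_{x\in Y}B_x[\bot_x:=d].$$
Changing $v$ at a single null $\bot_x$ to $d$ gives another fresh valuation. Hence $T_0\cup U(Y,d)$ is a GCWA\*-solution. For $x\in X\setminus Z$, it contains $A(x,d)$ if and only if $x\in Y$.

*Step 2: Interpreting set systems.* Fix a new constant $d^*$, and let
$$N=C_M\cup(\mathrm{dom}(S_0)\setminus\{c\})\cup Z\cup\Theta\cup\Lambda\cup\{d^*\}.$$
In a target instance $T$, define the points to be $P(T)=\{x\notin N: A(x,d^*)\in T\}$. A *code* is a value $d\notin N\cup P(T)$ with $A(t,d)\in T$ for all $t\in\Theta$. The family $\mathcal F_\ell$ consists of the sets $\{x\in P(T):A(x,d)\in T\}$, where $d$ is a code with $A(\ell,d)\in T$. These definitions translate every sentence $\chi$ about set systems into a query $\chi^*$.

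Every set system on $I$ arises in this way from the GCWA\*-solution
$$T_0\cup U(I,d^*)\cup\bigcup_{\ell\in\Lambda,\ Y\in\mathcal F_\ell}U(\Theta\cup\{\ell\}\cup Y,\ d_{\ell,Y}), \tag{4.2}$$
where the $d_{\ell,Y}$ are distinct new constants. Note that a value $v(\bot')$ occurs together with at most $b$ constants, so it is not a code.

Take a machine for a language in NEXPTIME that runs in fewer than $2^{m(|w|)}$ steps, where $m$ is a polynomial with $m(|w|)\ge|w|$. If it accepts $w$, then (4.2) gives a counterexample to $\neg\chi_w^*$ on $S_{2m(|w|)}$. If it rejects $w$, then $\chi_w$ has no model at all. By Proposition 3.2, this proves co-NEXPTIME-hardness of $\mathrm{Eval}_{\mathcal S}(M)$.

*Step 3: Approximating $n$ with a fixed query.* A solution need not present all elements of $I$ as points. We show that a query can nevertheless confine $n$ to an interval.

Call two values outside $N\cup P(T)$ *alike* if they satisfy the same atoms with parameters from $N\cup P(T)$. There is an FO sentence $\eta$ stating that no three distinct such values are alike. The instances (4.2) satisfy $\eta$. Indeed, distinct values $d_{\ell,Y}$ are not alike, and neither are the images of distinct nulls, because $K_n$ is a core.

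Suppose that $T\models\eta$, and let $p=|P(T)|$. With $r$ the maximum arity in $\tau$, we have
$$|\mathrm{dom}(T)|\le u(p):=|N|+p+2\cdot2^{|\tau|(|N|+p+1)^r}.$$
Suppose also that $T\in\mathcal S(M,S_n)$. By (A4), each atom of $T$ has at most one value outside $\mathrm{dom}(S_n)\cup C_M$. As $d^*$ is such a value, $P(T)\subseteq I$. Moreover, $I\subseteq\mathrm{const}(K_n)\subseteq\mathrm{dom}(T)$. Therefore
$$p\le n\le u(p). \tag{4.3}$$

*Step 4: Diagonalization.* Let $m_1=2$ and $m_{k+1}=2^{2^{m_k}}$. Consider a deterministic one-tape machine that rejects all inputs except those of the form $1^{m_k}$ with $k$ sufficiently large. On $1^{m_k}$, it simulates the $k$-th machine of a list in which every machine occurs infinitely often. It does so for $2^{\lfloor\varepsilon m_k\rfloor}$ steps, and accepts if and only if the simulated machine has not accepted. For a small fixed $\varepsilon>0$, its accepting runs take fewer than $2^{m_k}$ steps. No algorithm running in time $2^{o(m)}$ agrees with it on all sufficiently large inputs $1^{m_k}$.

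Take $\chi$ for this machine, and put $q=\neg(\chi^*\wedge\eta)$. Let $k$ be so large that $u(2m_{k-1})<2m_k$, and let $n=2m_k$. If the machine accepts $1^{m_k}$, then (4.2) gives a counterexample to $q$. Conversely, suppose $q$ fails in some $T\in\mathcal S(M,S_n)$. Then $p=2m_j$ for an accepted input $1^{m_j}$, and (4.3) forces $j=k$.

Thus $q$ is certain on $S_{2m_k}$ if and only if the machine rejects $1^{m_k}$. Since $S_n$ has $O(n)$ atoms, the time bound follows. ∎

### 4.5. Mappings That Are Not Narrow

**Proposition 4.10.** *If $M$ is not narrow, then $\mathrm{Eval}_{\mathcal S}(M)$ is undecidable for every admissible $\mathcal S$.*

*Proof.* By Lemma 4.5, some $K=\mathrm{Core}(M,S)$ has an atom with distinct nulls $\bot,\bot'$. Assign distinct new constants to all other nulls. Let $N$ consist of these constants and $\mathrm{const}(K)$. Write $K(x,y)$ and $A(x,y)$ for the resulting instance and atom, with $\bot,\bot'$ replaced by $x,y$. For distinct $a,b\notin N$, the instance $K(a,b)$ is a minimal solution.

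Let $E(x,y)$ be the formula $x,y\notin N\wedge x\ne y\wedge A(x,y)\wedge A(y,x)$, and fix $d\notin N$. In every target instance, $E$ defines a simple graph on $\{x:E(x,d)\}$.

Every nonempty finite simple graph arises in this way from a GCWA\*-solution. Join $d$ to all its vertices, and take the union of $K(a,b)$ and $K(b,a)$ over all edges $\{a,b\}$. Two distinct values outside $N$ then share an atom only if they are adjacent.

Given a sentence about graphs, let $q$ state that the defined graph is empty or violates the sentence. Then $q$ is certain if and only if the sentence has no nonempty finite model. This is undecidable by Trakhtenbrot's theorem for graphs. ∎

This completes the proof of Theorem 4.3.

**Remark 4.11.** In case 4, the query must in general be part of the input. The mapping $P(x)\to\exists z\exists z'\,E(z,z')$ has only two cores, so each fixed query is trivial. Theorem 5.1(3) gives a mapping with an undecidable fixed query.

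Likewise, the lower bound for a fixed query in case 3 cannot in general be replaced by a hardness statement. In Example 1.1, the answer to a fixed query depends only on the number of employees and a bounded amount of further information. The problem thus reduces to a sparse set, and is not even co-NP-hard unless $\mathrm{PTIME}=\mathrm{NP}$ [5]. Nevertheless, some query requires exponential time.

## 5. Classification of Quantifier Prefixes

For mappings that are not narrow, the query language has to be restricted. We now determine which quantifier prefixes are decidable for all mappings.

**Theorem 5.1.**

1. *Let $M$ be defined by st-tgds. An algorithm computes the GCWA\*-answers from $\mathrm{Core}(M,S)$ and $q$, for all prenex queries $q$ with at most one existential quantifier. For each such $q$, the problem $\mathrm{Eval}(M,q)$ is in co-NP.*
2. *There are a mapping $M$ defined by packed LAV tgds and a query $q=\exists x\,\varphi$ such that $\mathrm{Eval}_{\mathcal S}(M,q)$ is co-NP-hard for every admissible $\mathcal S$.*
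3. *There are a mapping $M$ defined by packed LAV tgds and a query $q=\exists x\exists y\,\varphi$ such that $\mathrm{Eval}_{\mathcal S}(M,q)$ is undecidable for every admissible $\mathcal S$.*

*In 2 and 3, the query is Boolean, and $\varphi$ contains neither quantifiers nor equality.*

Vacuous quantifiers can be added, so the theorem covers every prefix. For packed st-tgds, prefixes without existential quantifiers are in PTIME by [9, Theorem 6.6]. This gives the trichotomy announced in the introduction.

### 5.1. One Existential Quantifier

Theorem 5.1(1) follows from the next lemma by guessing and checking a counterexample.

**Lemma 5.2.** *Let $q$ be a Boolean query with prefix in $\forall^*\exists\forall^*$. If there is a counterexample, then there is one that is a union of polynomially many minimal solutions, measured in $|K|$. The polynomial is computable from $M$ and $q$.*

*Proof.* If $K$ is empty, so is the only GCWA\*-solution. Otherwise we may add vacuous quantifiers and write $\neg q$ as $\exists\bar u\,\forall x\,\exists\bar y\,\varphi(\bar u,x,\bar y)$, with $\bar u$ nonempty.

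*Idea of the construction.* Every value needs witnesses for $\bar y$. The atoms on those witnesses must be covered by minimal solutions, whose values need witnesses in turn. We select polynomially many representative ways to meet these demands, and arrange copies of them in three cyclically ordered levels.

*Step 1: Representatives.* Let $T$ be a counterexample, with values $\bar c$ for $\bar u$. Put $D=\mathrm{const}(K)\cup\mathrm{dom}(q)\cup\bar c$. For each $a\in\mathrm{dom}(T)\cup D$, fix $\bar w_a$ with $T\models\varphi(\bar c,a,\bar w_a)$, and let
$$W_a=\{a\}\cup\bar w_a\cup\bar c\cup\mathrm{dom}(q).$$
These sets have at most $k$ elements, where $k$ depends only on $q$.

Choose a GCWA\*-solution $U_a\subseteq T$ that contains all atoms of $T$ over $W_a$, and in which every value of $W_a\cap\mathrm{dom}(T)$ occurs. A union of a bounded number of minimal solutions suffices.

For $e\in\mathrm{dom}(T)\setminus D$ and $a\in\mathrm{dom}(T)\cup D$, the *type* of $(e,a)$ has two parts. The first is the set $C=(W_e\cup W_a)\cap D$. The second is the set of atoms of $T$ over $C\cup\{e\}$, with $e$ replaced by a placeholder. There are $O((|D|+1)^{2k})$ types.

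Select one pair $(e',a')$ of each type that occurs, and put $\ell(e,a)=e'$ for all pairs $(e,a)$ of this type. Then
$$e\text{ and }\ell(e,a)\text{ satisfy the same atoms of }T\text{ with parameters in }(W_a\cup W_{\ell(e,a)})\cap D. \tag{5.1}$$
Let $L$ consist of $D$ and all values $\ell(e,a)$. This set has polynomial size.

*Step 2: The new solution.* For $a\in L$, $e\in\mathrm{dom}(U_a)\setminus(D\cup\{a\})$, and $i\in\mathbb Z_3$, introduce a new constant $[e,a,i]$ of *level* $i$. Let $U_a^{r,i}$ be the copy of $U_a$ in which $a$ becomes $r$ and each $e\notin D\cup\{a\}$ becomes $[e,a,i]$. We call $r$ the *root* of the copy. Define $T'$ as the union of the following copies:

- $U_a^{a,0}$, for each $a\in D$;
- $U_{\ell(e,a)}^{r,i+1}$, for each new constant $r=[e,a,i]$.

Each renaming is injective and fixes $D$. So $T'$ is a union of polynomially many minimal solutions. The variables of $q$ range in $T'$ exactly over $D$ and the new constants, and each of these values is the root of one copy.

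*Step 3: Correctness.* Consider one of the copies $U_a^{r,i}$. Let $g$ be its renaming, extended by the identity on $D$. It is defined and injective on $W_a$. We claim that for every atom $A$ over $W_a$,
$$A\in T\iff g(A)\in T'.$$
The claim gives $T'\models\varphi(\bar c,r,g(\bar w_a))$ for every root $r$, and thus proves the lemma.

If $A\in T$, then $A\in U_a$, so $g(A)\in T'$. Conversely, let $g(A)\in T'$. Then $g(A)=g'(A')$, where $A'\in T$ and $g'$ is the renaming of some copy. A new constant $[e,b,j]$ stands for $\ell(e,b)$ in the copy whose root it is, and for $e$ in every other copy containing it. Hence $A=A'$ whenever the two copies agree on which new constant of $g(A)$, if any, is the root. We distinguish three cases.

- *$g(A)$ has no new constant.* Then $A=A'$.
- *$g(A)$ has at least two distinct new constants.* Within a copy, the new constants other than the root share one level, and a root that is a new constant has the preceding level. If the new constants of $g(A)$ all have the same level, none is the root. Otherwise their levels are $j$ and $j+1$ for a unique $j\in\mathbb Z_3$, and the root is the one of level $j$. So the copies agree, and $A=A'$.
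- *$g(A)$ has exactly one new constant $[e,b,j]$.* If the copies disagree, then $A$ and $A'$ differ by exchanging $e$ and $\ell(e,b)$. Their other values lie in $W_a\cap D$. We have $a=\ell(e,b)$ if the constant is the root of the first copy, and $a=b$ otherwise. In both cases (5.1) gives $A\in T$. ∎

### 5.2. Lower Bounds

A solution has to instantiate every trigger, whereas our reductions should use triggers selectively. The following transformation permits this and also makes the tgds packed.

Let $M$ be defined by LAV tgds. Obtain $M^+$ by replacing each tgd $\theta\colon\alpha(\bar x)\to\exists\bar z\,\psi$ with
$$\alpha(\bar x)\to\exists\bar z\,\exists o\,\bigl(\mathit{Mark}_\theta(\bar x,\bar z,o)\wedge\psi^o\bigr).$$
Here $\mathit{Mark}_\theta$ is a new relation symbol, and $\psi^o$ adds $o$ as a last argument to every atom of $\psi$. Fix a constant $1$. The *slice* of a target instance $T$ for $M^+$ is the set of atoms $R(\bar a)$ over the original target schema with $R(\bar a,1)\in T$. A sentence about the slice becomes a query about $T$ by adding the argument $1$ to its atoms.

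**Lemma 5.3.** *Let $\mathcal S$ be admissible. The slices of the members of $\mathcal S(M^+,S)$ are exactly the finite, possibly empty, unions of ground instantiations of triggers of $M$ in $S$.*

*Proof.* By (A4), every slice is such a union.

For the converse, choose any one ground instantiation for each trigger of $M^+$. Their union is a minimal solution. Indeed, each trigger has exactly one matching marker atom, and that atom determines its entire instantiation.

Let $T_0$ be the choice that assigns pairwise distinct new constants to all existential variables of all triggers. For each desired instantiation, change the choice for its trigger to that instantiation, with $o=1$. The union of $T_0$ and these minimal solutions has the required slice. It belongs to $\mathcal S(M^+,S)$ by Proposition 3.2. ∎

The sentences below are unaffected by values that do not occur in the slice. Throughout, $d$ is a fixed constant.

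*Proof of Theorem 5.1(2).* Apply Lemma 5.3 to the tgds
$$\begin{aligned}
\mathit{Pos}(c,c',v)&\to\mathit{Sat}(c)\wedge\mathit{Need}(c')\wedge\mathit{True}(v),\\
\mathit{Neg}(c,c',v)&\to\mathit{Sat}(c)\wedge\mathit{Need}(c')\wedge\mathit{False}(v).
\end{aligned}$$
Given a CNF formula, order its clauses cyclically and name the first one $d$. For each positive occurrence of a variable $v$ in a clause $c$, include $\mathit{Pos}(c,c',v)$ in the source, where $c'$ is the next clause. Treat negative occurrences likewise, using $\mathit{Neg}$. A slice satisfying
$$\mathit{Need}(d)\wedge\forall x\,\bigl((\mathit{Need}(x)\to\mathit{Sat}(x))\wedge\neg(\mathit{True}(x)\wedge\mathit{False}(x))\bigr)$$
selects at least one literal from each clause, consistently. Such a slice exists if and only if the formula is satisfiable. Let $q$ be the negation of this sentence. ∎

*Proof of Theorem 5.1(3).* We use Goldfarb's theorem [7]; see also [1, Section 4.3]. It states that finite satisfiability is undecidable for sentences $\Phi=\forall x\forall y\exists z\,\varphi$, where $\varphi$ is quantifier-free and uses equality, unary relation symbols, and one binary relation symbol $E$.

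The justification of atoms will supply the third variable. Since the mapping must be fixed, the unary symbols are encoded in the source.

A *shape* $\varsigma$ is a triple $(x_1,x_2,x_3)$ of variables, not necessarily distinct, together with a directed graph on these variables. Loops are allowed. There are finitely many shapes up to renaming. Let $\delta_\varsigma$ be the conjunction of $E(x,x')$ for all edges, $\bar E(x,x')$ for all non-edges, and $\mathit{Neq}(x,x')$ for all pairs of distinct variables. We apply Lemma 5.3 to the tgd
$$\mathit{Step}(i,j)\to\exists x\,\bigl(\mathit{Chk}(x,i)\wedge\mathit{Le}(x,j)\bigr)$$
together with, for each shape, the tgd
$$\mathit{Ok}_\varsigma(h_1,i_1,h_2,i_2,h_3,i_3)\to\exists\bar x\,\Bigl(\mathit{Pair}(x_1,x_2)\wedge\delta_\varsigma\wedge\bigwedge_{j=1}^3\bigl(\mathit{Dom}(x_j)\wedge\mathit{Gt}(x_j,h_j)\wedge\mathit{Le}(x_j,i_j)\bigr)\Bigr).$$
Let $q$ be the negation of the following sentence $\xi$ about the slice:
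$$\begin{aligned}
\mathit{Dom}(d)\wedge\forall x\forall y\,\bigl[\,&(\mathit{Dom}(x)\wedge\mathit{Dom}(y)\to\mathit{Pair}(x,y))\\
{}\wedge{}&(\mathit{Le}(x,y)\to\mathit{Chk}(x,y)\wedge\neg\mathit{Gt}(x,y))\\
{}\wedge{}&\neg(E(x,y)\wedge\bar E(x,y))\wedge\neg\mathit{Neq}(x,x)\,\bigr].
\end{aligned}$$

Given $\Phi$, number the sets of its unary symbols from $1$ to $n$, and call them *colors*. The source $S_\Phi$ contains $\mathit{Step}(i,\min(i+1,n))$ for $1\le i\le n$. It also contains
$$\mathit{Ok}_\varsigma(i_1-1,i_1,i_2-1,i_2,i_3-1,i_3)$$
whenever $x_j\mapsto i_j$ is a well-defined coloring of $\varsigma$ and the colored graph satisfies $\varphi(x_1,x_2,x_3)$. We claim that some slice satisfies $\xi$ if and only if $\Phi$ has a finite model.

*"If" direction:* Take a finite model containing $d$. For each pair $a,b$, choose a witness $c$, and instantiate the trigger that describes $(a,b,c)$ with these values. For each element $a$ of color $i$ and each $j$ with $i\le j\le n$, instantiate the $\mathit{Step}$-trigger for $j$ with $a$. In the union, $\mathit{Le}(a,j)$ and $\mathit{Chk}(a,j)$ hold exactly for $i\le j\le n$, and $\mathit{Gt}(a,j)$ holds only for $j=i-1$. The remaining conjuncts of $\xi$ are immediate.

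*"Only if" direction:* Let $J$ be a union of instantiations that satisfies $\xi$. If $\mathit{Le}(a,i)$ holds and $i<n$, then $\mathit{Chk}(a,i)$ holds. The instantiation containing this atom supplies $\mathit{Le}(a,i+1)$.

Say that $a$ has color $i$ if $\mathit{Gt}(a,i-1)$ and $\mathit{Le}(a,i)$ hold. Every element of $\mathit{Dom}$ has a color. It cannot have two colors $i<j$, since then both $\mathit{Le}(a,j-1)$ and $\mathit{Gt}(a,j-1)$ would hold. The colors and $E$ thus define a nonempty finite structure on $\mathit{Dom}$.

For any two elements $a,b$, the atom $\mathit{Pair}(a,b)$ belongs to an instantiation with a third element $c$. By the last two conjuncts of $\xi$, its shape describes exactly the equalities and edges among $a,b,c$. It also describes their colors. Hence $\varphi(a,b,c)$ holds. ∎

**Remark 5.4.** This proof does not use (A1), but it needs both (A3) and (A4). The set of minimal solutions satisfies every condition except (A3). It puts all FO queries in co-NP, since one can guess a single valuation of $K$. The set of all ground solutions satisfies every condition except (A4). It puts existential queries in co-NP, since a falsifying solution can be restricted to $\mathrm{dom}(q)$ and the values of one image of $K$. Undecidability arises from combining the inclusive reading with the closed world assumption.

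### 5.3. Target Constraints

The GCWA\*-semantics is also defined for mappings with constraints on the target [9, Definition 5.6]. One starts with the minimal solutions. One then repeatedly adds the ground solutions that are minimal among those containing a given finite union of solutions already obtained. The GCWA\*-solutions are the solutions that are unions of the resulting instances. Theorem 5.1(1) fails for two of the most basic kinds of target constraints.

**Proposition 5.5.** *Under the GCWA\*-semantics, $\mathrm{Eval}(M,q)$ is undecidable*

1. *for some $M$ defined by packed LAV tgds and target keys, and some $q=\exists x\,\varphi$ with quantifier-free $\varphi$;*
2. *for some $M$ defined by packed LAV tgds and full target tgds, and some quantifier-free Boolean query $q$.*

*Proof. Ad 1:* Apply the transformation $M\mapsto M^+$ to
$$\begin{aligned}
\mathit{Tile}(t,t',t'')\to\exists x\,y\,z\,w\,\bigl(&\mathit{Chk}(x)\wedge\mathit{Dom}(y)\wedge\mathit{Dom}(z)\\
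{}\wedge{}&H(x,y)\wedge V(x,z)\wedge V(y,w)\wedge H(z,w)\\
{}\wedge{}&\mathit{Col}(x,t)\wedge\mathit{Col}(y,t')\wedge\mathit{Col}(z,t'')\bigr).
\end{aligned}$$
Declare the first and last arguments together to be a key of each of $H$, $V$, and $\mathit{Col}$. Keys are preserved under subinstances. By [9, Proposition 5.8], the GCWA\*-solutions are therefore those for the st-tgd alone that satisfy the keys. The instance $T_0$ in Lemma 5.3 satisfies them. So the slices are exactly the unions of instantiations in which $H$, $V$, and $\mathit{Col}$ are functional.

Given a set of Wang tiles, let $\mathit{Tile}$ list the triples in which $t'$ fits to the right of $t$ and $t''$ fits above $t$. Let $q$ negate $\mathit{Dom}(d)\wedge\forall x\,(\mathit{Dom}(x)\to\mathit{Chk}(x))$. A tiling of a torus yields a slice satisfying this sentence.

Conversely, such a slice defines commuting functions $h,v$ on the finite set $\mathit{Dom}$. Assigning to $(i,j)$ the tile of $h^iv^j(d)$ tiles the quadrant. For some $k\ge1$ we have $h^{2k}=h^k$ and $v^{2k}=v^k$. The tiling is then periodic in both directions for $i,j\ge k$, and so gives a tiling of a torus. The existence of such a tiling is undecidable [8].

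*Ad 2:* We use Shmueli's encoding of grammars by recursive rules [15]. The source lists the alphabet and the productions of a context-free grammar in Chomsky normal form, with a fixed start symbol $X_0$. The st-tgds copy the productions into target relations $\mathit{Term}$ and $\mathit{Bin}$. They also include $\mathit{Letter}(a)\to\exists x\exists y\,\mathit{Edge}(x,a,y)$. The target tgds are
$$\begin{aligned}
\mathit{Edge}(x,a,y)&\to\mathit{Reach}(x,y),\\
\mathit{Reach}(x,y)\wedge\mathit{Reach}(y,z)&\to\mathit{Reach}(x,z),\\
\mathit{Term}(X,a)\wedge\mathit{Edge}(x,a,y)&\to\mathit{Der}(X,x,y),\\
\mathit{Bin}(X,Y,Z)\wedge\mathit{Der}(Y,x,y)\wedge\mathit{Der}(Z,y,z)&\to\mathit{Der}(X,x,z).
\end{aligned}$$
Let $q$ be $\mathit{Reach}(d,d')\to\mathit{Der}(X_0,d,d')$, where $d\ne d'$ are constants.

The minimal solutions are the closures, under the target tgds, of the productions together with one edge per letter. The least solution containing a union of solutions is again its closure. By induction, every $\mathit{Reach}$-atom of a GCWA\*-solution is witnessed by a path labeled with letters. So $q$ is certain if the grammar generates all nonempty words.

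If it misses a nonempty word, take a simple path from $d$ to $d'$ that spells this word. Complete each edge of the path to a minimal solution, using disjoint edges on new constants for the other letters. The closure of the union is a GCWA\*-solution in which $q$ fails. It is undecidable whether a grammar generates all nonempty words, which proves the claim. ∎

## 6. Conclusion

For mappings defined by st-tgds, we have determined when a single algorithm can answer all FO queries under the GCWA\*-semantics. Assuming $\mathrm{PTIME}\ne\mathrm{NP}$, we have also determined when it can run in polynomial time for each fixed query. Both conditions are decidable, and in the positive cases the core is the only solution that needs to be materialized. If all such mappings are allowed, a prefix class is decidable exactly when its prefixes contain at most one existential quantifier. No admissible semantics moves any of these boundaries outward. This makes precise Hernich's suggestion that hardness comes with inferring negative information, at least when existential quantifiers are read inclusively.

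Some finer questions are not settled here. We have not determined which non-narrow mappings have an undecidable *fixed* query, or for which of them all existential queries are decidable. Nor have we treated the exact data complexity of universal queries under st-tgds that are not packed. Finally, Proposition 5.5 shows that a classification of mappings with target constraints will need different criteria.
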